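# Wrong Replacements of Human Decision Makers under the Posterior Dominance Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian rule replaces a human decision maker with an algorithm when some threshold has posterior probability at least $\tau$ of being no worse in every error rate. It installs the threshold at which this probability is highest. We ask how often, in repeated samples, the rule installs a threshold that is worse in some rate. The same data select the threshold and test it. Nevertheless, if the algorithm's menu of error rates is convex, as it is when the worst-case ROC curve is concave, this probability is at most $1-\tau$, whatever the number $k$ of error rates. Without convexity the bound is $1-\tau^k$. Both bounds are sharp for independent normal estimates. For binomial histories, the first holds up to a remainder that depends only logarithmically on $k$, and a modified rule satisfies it at every sample size. In the normal model, we also show that no valid rule saves more than a constant factor in history length, for any convex menu and any human. Choosing the passing threshold with the highest welfare can break the guarantee, whereas tilting the posterior probability toward welfare preserves it.

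**Keywords:** Human-algorithm comparison, ROC curve, selective inference, multiple testing, frequentist properties of Bayesian rules.

**JEL Classification:** C11, C12, C44

## 1 Introduction

A hospital that hands a doctor's cases to an algorithm must choose a threshold for the algorithm, and it needs evidence that this threshold does no harm. Feng et al. (2025) obtain both from one calculation. A threshold dominates the doctor if neither its false positive rate nor its false negative rate exceeds the doctor's. Their rule maximizes the posterior probability of dominance over thresholds and replaces the doctor if the maximum reaches a cutoff $\tau$. Wang (2026) applies this rule to the algorithm's worst-case rates over a Wasserstein ball, so that dominance survives distribution shift. We call it the posterior rule.

This paper asks how often the posterior rule replaces a given doctor with a threshold that does not dominate that doctor. We call this a wrong replacement. For a threshold fixed in advance, its probability is at most about $1-\tau$. The rule, however, searches for the threshold that looks safest and then tests it on the same history, without any correction. The sampling guarantee of Wang (2026, Theorem 3) does not answer the question, because it allows the threshold to be worse than the doctor by an amount of the order of the standard errors.

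The answer depends on the shape of the menu, the set of error rates that the algorithm can guarantee. We allow $k$ error rates, since a hospital may require dominance within each of several patient groups. When the doctor's rates are estimated with independent normal errors, the worst probability of a wrong replacement over all menus is $1-\tau^k$. With $\tau=0.95$, this is 9.75% for two rates and 40% for ten. Over convex menus it is exactly $1-\tau$, for every $k$. Any menu becomes convex if the algorithm may draw its threshold at random.

The reason lies in how the rule divides its allowance for error among the rates. A wrong replacement requires misleadingly strong evidence about some rate. On a convex menu, stronger evidence about a rate leads the rule to spend less of its allowance there. We prove a general inequality showing that an allowance divided in this way is as safe as one divided in advance.

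The inequality has three further consequences. The rule with a Dirichlet prior satisfies the bound up to a remainder of order $\{\log(kn)\}^{3/2}/\sqrt n$, where $n$ is the size of the smallest group in the history. A modified rule satisfies it with no remainder. A planner who knows the costs of the errors can also tilt the choice toward welfare without losing the bound. Finally, we show that the guarantee does not come from excessive caution. In the normal model, if any valid rule can replace a given doctor, the posterior rule can do so with a history that is longer by a universal factor.

The closest earlier guarantees fix something before the data are seen. The intersection-union test of Berger (1982) needs no correction for the number of rates, but it fixes the threshold. Casella and Berger (1987) and Kaplan and Zhuo (2021) study the frequentist behavior of posterior probabilities of fixed hypotheses. The confidence rectangle of Šidák (1967), and the confidence ellipse that Feng et al. (2025) consider as an alternative to their rule, allow any threshold but fix the shape of the region. In the normal model, the posterior rule replaces the doctor whenever a region of any fixed shape would. Our result gives it the same error guarantee as each of these regions.

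More broadly, Andrews and Chen (2025) study decisions that carry frequentist certificates. Existing methods deal with selection by conditioning (Andrews et al., 2024), by spending part of the error on screening (Zrnic and Fithian, 2024), by splitting the sample (Thomas et al., 2019) or by stabilizing the selection (Cho et al., 2025). These methods cover settings that ours does not. Here all candidates are compared with one unknown vector, and this structure makes a correction unnecessary. Ignatiadis and Huber (2021) choose Šidák weights from the data while keeping each weight independent of its own $p$-value. Our weights depend on all the data.

Section 2 describes the rule, and Section 3 gives the main results. Section 4 treats short histories, estimated menus and welfare, and Section 5 concludes. Appendix A contains the proofs.

## 2 The replacement decision

### 2.1 Setup

The cases fall into $k\ge2$ disjoint groups. The doctor decides a case in group $i$ incorrectly with probability $\theta_i$, both in the past and after deployment. In Feng et al. (2025) and Wang (2026), the groups are the healthy and the sick patients, so $\theta$ consists of the false positive and false negative rates. Dividing these two groups by age or sex gives a larger $k$.

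We describe each version of the algorithm by a vector $a\in\mathbb R^k$, where $a_i$ is the supremum of its error rate in group $i$ over the plausible deployment distributions. In Wang's notation, threshold $c$ gives $a=(\overline\alpha_\varepsilon(c),1-\underline\beta_\varepsilon(c))$. Dominance under every plausible distribution is equivalent to $a\le\theta$, where inequalities between vectors hold coordinate by coordinate. Our results do not depend on which distributions are considered plausible.

The menu $\mathcal M$ is the set of available vectors $a$. We take it to be nonempty and compact, and we treat it as known until Corollary 1.

**Definition 1** (Convex menu). *The menu is convex if $\mathcal M+\mathbb R^k_+$ is convex, that is, if every convex combination of its points is dominated by one of its points.*

For $k=2$, this says that the worst-case ROC curve is concave. If the algorithm draws one of several thresholds at random for each case, its error rates under any distribution are the corresponding averages. The planner can therefore always use the convex hull of the menu.

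We consider two models for the doctor's history. In each, $S_i(a_i,X_i)$ is the posterior probability that the doctor's $i$th rate is at least $a_i$.

*The binomial model.* The history contains $n_i\ge1$ cases from group $i$, and we condition on these numbers. The error counts $X_i\sim\mathrm{Bin}(n_i,\theta_i)$ are independent, and $\mathcal M\subseteq[0,1]^k$. A symmetric Dirichlet prior with parameter $\nu>0$ on the $2k$ cells gives independent $\mathrm{Beta}(X_i+\nu,\,n_i-X_i+\nu)$ posteriors.

*The normal model.* We observe independent $X_i\sim N(\theta_i,\sigma_i^2)$, with $\theta\in\mathbb R^k$ and known $\sigma_i>0$. The prior is flat, so $S_i(a,x)=\Phi\{(x-a)/\sigma_i\}$, where $\Phi$ is the standard normal distribution function. We write $\varphi=\Phi'$ and $\psi=\varphi/\Phi$. The function $\psi$ is strictly decreasing.

### 2.2 The posterior rule and wrong replacements

In both models, the posterior probability that $a$ dominates the doctor is

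$$q(a)=\prod_{i=1}^k S_i(a_i,X_i).$$

**Definition 2** (Posterior rule). *Fix $\tau\in(0,1)$, and let $\widehat a$ be a measurable maximizer of $q$ over $\mathcal M$. The posterior rule replaces the doctor with $\widehat a$ if $q(\widehat a)\ge\tau$. Its probability of a wrong replacement is*

$$\mathrm{err}(\theta,\mathcal M)=\mathbb P_\theta\{q(\widehat a)\ge\tau,\ \widehat a\not\le\theta\}.$$

This counts two kinds of mistakes. The rule may replace a doctor whom no point of the menu dominates, or it may select the wrong point for a doctor whom another point dominates. A test of whether the doctor lies below the ROC curve controls only the first.

**Example 1** (Two thresholds). *Let $\mathcal M=\{(0.1,0.3),(0.3,0.1)\}$, $n_1=n_2=n$ and $\theta_1=\theta_2=0.3-1/n$. Neither point dominates the doctor. For large $n$, the doctor's rates are clearly above $0.1$, so the two posterior probabilities are close to $S_2(0.3,X_2)$ and $S_1(0.3,X_1)$. These are independent and asymptotically uniform. The doctor thus has two chances of being replaced, and the probability of a wrong replacement tends to $1-\tau^2$. The convex hull of the menu contains $(0.2,0.2)$, which does dominate the doctor.*

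## 3 Statistical theory

We first give an inequality that does not refer to a posterior. We then apply it to the two models and compare the posterior rule with other rules.

### 3.1 A selection inequality

The posterior rule minimizes $-\log q$, which is a sum of one loss for each rate. Write $h_i(a_i,X_i)$ for the derivative of the $i$th loss. We need only the following properties.

**Assumption 1** (Monotone marginal losses). *The variables $X_1,\dots,X_k$ are independent and take values in closed subsets of $\mathbb R$. There are compact intervals $I_i$ whose product contains $\theta$ and $\mathcal M$. Each real-valued function $h_i(a,x)$ is continuous and strictly increasing in $a\in I_i$ and nonincreasing in $x$.*

Define

$$G_i(s)=\mathbb P\{h_i(\theta_i,X_i)\ge s\}.$$

Suppose that we fixed a vector $\lambda$ in advance and chose each $a_i$ to solve $h_i(a_i,X_i)=\lambda_i$. Then $a\le\theta$ would hold with probability $\prod_iG_i(\lambda_i)$, which is the calculation behind Šidák's rectangle. The next result allows $\lambda$ to depend on the data.

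**Theorem 1** (Selection inequality). *Suppose that Assumption 1 holds. Let $\widehat a\in\mathcal M$ be a measurable function of $X$, and put $\widehat\lambda_i=h_i(\widehat a_i,X_i)$. The probability that the following three conditions hold together is at most $1-\tau$:*

$$\widehat\lambda\cdot\widehat a\le\widehat\lambda\cdot a\quad\text{for every }a\in\mathcal M,\tag{3.1}$$

$$\prod_{i=1}^kG_i(\widehat\lambda_i)\ge\tau,\tag{3.2}$$

$$\widehat a\not\le\theta.\tag{3.3}$$

Convexity enters only through (3.1). If the menu is convex and the losses are nondecreasing, a point that minimizes the total loss over $\mathcal M$ also minimizes it over the convex hull of $\mathcal M$. The first-order condition for this minimum is (3.1).

The proof represents the data by a uniform point in the unit cube. It cuts the cube into pieces and shrinks each piece toward the origin, keeping at least a fraction $\tau$ of its volume. The pieces are chosen so that their images do not overlap and no error occurs on them.

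### 3.2 The probability of a wrong replacement

In the normal model, the product in (3.2) turns out to equal the posterior probability $q(\widehat a)$. This gives our main result.

**Theorem 2** (Wrong replacements in the normal model). *For every $k$, $\theta$, $(\sigma_i)$ and $\tau$,*

$$\sup_{\mathcal M\ \mathrm{convex}}\mathrm{err}(\theta,\mathcal M)=1-\tau,\qquad \sup_{\mathcal M}\mathrm{err}(\theta,\mathcal M)=1-\tau^k.$$

On a convex menu, the posterior cutoff is therefore a frequentist guarantee for each doctor. It holds however close the doctor is to the worst-case ROC curve and however many thresholds are searched.

**Remark 1** (A check for nonconvex menus). *Condition (3.1) can be verified from the data. For $k=2$, it says that the tangent to the level curve of $q$ at the selected threshold lies on or above the whole worst-case ROC curve. A planner who replaces the doctor only when this check also succeeds obtains the bound $1-\tau$ on every menu.*

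In the binomial model, the spread of the posterior depends on the observed count, so the product in (3.2) only approximates $q(\widehat a)$. The approximation errors do not accumulate across the rates.

**Theorem 3** (Wrong replacements with the Dirichlet prior). *In the binomial model, let $\theta\in[\delta,1-\delta]^k$ for some $\delta\in(0,1/2]$, and let $n=\min_in_i$. Suppose that*

$$\mathcal M'=\{a\in\mathcal M:a_i\le\theta_i+\delta/2\text{ for every }i\}$$

*is empty or is a convex menu, which holds whenever $\mathcal M$ is convex. There is a constant $C$, depending only on $\nu$, $\delta$ and $\tau$, such that*

$$\mathrm{err}(\theta,\mathcal M)\le1-\tau+C\,\frac{\{\log(kn)\}^{3/2}}{\sqrt n}.$$

For $k=2$, Theorem 3 concerns the rule of Feng et al. (2025) and Wang (2026) with a known curve. The curve needs to be concave only around the thresholds that dominate, or nearly dominate, the doctor. The remainder vanishes even if the number of rates grows, provided that $\log k=o(n^{1/3})$.

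### 3.3 Comparisons with other rules

We work in the normal model and write $Z_i=(X_i-\theta_i)/\sigma_i$.

*Comparison with confidence regions.* Fix a set $B$ with $\mathbb P(Z\in B)\ge\tau$. The vectors $\theta'$ for which $((X_i-\theta'_i)/\sigma_i)_i$ lies in $B$ form a confidence region of fixed shape. The associated rule replaces the doctor if some $a\in\mathcal M$ dominates the whole region. The region has posterior probability at least $\tau$, so such a point has $q(a)\ge\tau$. The posterior rule thus replaces the doctor in every sample in which any of these rules does.

For example, let $k=2$ and $\tau=0.95$. The ellipse requires a margin of 2.448 standard errors in both rates, and the symmetric rectangle requires 1.955 in both. The posterior rule accepts these margins. It also accepts any margin above 1.645 in either rate when the margin in the other is large enough.

*Comparison with arbitrary rules.* A rule designed for a particular menu and a particular doctor could do better. The next result limits the gain. A rule here is any measurable, possibly randomized, procedure that either retains the doctor or selects a point of $\mathcal M$.

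**Theorem 4** (History length needed for replacement). *Let $\mathcal M$ be convex. Suppose that some rule makes a wrong replacement with probability at most $1/10$ at every $\theta'\in\mathbb R^k$, and that it replaces the doctor with probability at least $1/2$ at $\theta$. If every variance $\sigma_i^2$ is divided by $N\ge1$, then*

$$\mathbb P_\theta(\text{the posterior rule retains the doctor})\le\frac{C_0\,e^{-N/256}}{1-\tau},$$

*where $C_0$ is an absolute constant.*

Dividing the variances by $N$ corresponds to a history that is $N$ times as long. The constants are crude. What matters is that the required $N$ depends on neither the menu, the doctor nor the number of rates.

No region of fixed shape has this property. Let $z_i$ be the supremum of the $i$th coordinate over $B$. Then $\prod_i\Phi(z_i)\ge\tau$, so $z_i\ge\Phi^{-1}(\tau^{1/k})$ for some $i$. Take a menu with one point, which is better than the doctor by $4\sigma_i$ in this rate and by a very large margin in the others. The posterior rule with cutoff 0.95 then satisfies the hypothesis of Theorem 4. The region needs $4\sqrt N\ge z_i$ to replace the doctor with probability one half, so $N$ must be at least of order $\log k$.

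## 4 Extensions to short histories and welfare

### 4.1 An exact rule for short histories

The remainder in Theorem 3 cannot be dropped. Let $n_1=n_2=1$, $\nu=0.01$, $\theta=(0.49,0.49)$ and $\mathcal M=\{(0.5,0.5)\}$. If the doctor decides both cases incorrectly, then $q\ge0.5^{0.02}>0.98$. With $\tau=0.95$, the probability of a wrong replacement therefore exceeds 0.24.

An exact guarantee requires two changes. Let

$$p_i(a,x)=\mathbb P\{\mathrm{Bin}(n_i,a)\ge x\}$$

be the one-sided $p$-value of Clopper and Pearson (1934). For $x\ge1$, it is the distribution function of $\mathrm{Beta}(x,n_i-x+1)$ at $a$, and we use this distribution in place of the posterior. We also select the point by an expected loss, a possibility that Feng et al. (2025) discuss in general terms. The exact rule chooses

$$\widehat a\in\arg\min_{a\in\mathcal M}\sum_{i=1}^kn_i\int_0^{a_i}p_i(u,X_i)\,du\tag{4.1}$$

and replaces the doctor if $\prod_i\{1-p_i(\widehat a_i,X_i)\}\ge\tau$. The objective in (4.1) is the expectation of $\sum_in_i(a_i-\theta_i)_+$ under these Beta distributions. It counts the additional errors in the groups in which the algorithm is worse than the doctor.

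**Theorem 5** (Exact control in the binomial model). *Let $\mathcal M$ be convex. For every $k$, all group sizes and every $\theta\in[0,1]^k$:*

*(i) the exact rule makes a wrong replacement with probability at most $1-\tau$;*

*(ii) if $a\in\mathcal M$ and $a\le\theta$, it retains the doctor with probability at most*

$$\frac{3k}{(1-\tau)^2}\sum_{i=1}^kn_i\exp\{-n_i(\theta_i-a_i)^2\}.$$

In practice the menu is estimated from a validation sample. As in Wang (2026, Appendix A.4), confidence bounds can take the place of the worst-case rates.

**Corollary 1** (Estimated menus). *Suppose that a validation sample, independent of the history, gives upper bounds in $[0,1]$ for the worst-case error rates of finitely many thresholds, with simultaneous coverage at least $1-\gamma$. Apply the exact rule to the convex hull of the vectors of bounds, and implement the selected point by the corresponding lottery over thresholds. The probability of installing a lottery that is worse than the doctor in some rate, under some plausible distribution, is at most $1-\tau+\gamma$.*

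A replacement that lowers welfare must be worse in some rate. Among $J$ doctors, the expected number of harmful replacements is therefore at most $J(1-\tau+\gamma)$. This is a bound on their share among all doctors. As Wang (2026, Section 5.4) observes, their share among the replaced doctors can be close to one.

### 4.2 Threshold choices that use welfare

Suppose that welfare is a constant minus $w\cdot a$, with known costs $w\in\mathbb R^k_+$. Wang (2026, Example 2) shows that maximizing $q$ can leave a welfare loss that persists as the history grows. That paper proposes the welfare choice, which minimizes $w\cdot a$ subject to $q(a)\ge\tau$. This choice replaces the same doctors as the posterior rule, but it does not have the same guarantee.

**Proposition 1** (The welfare choice). *In the normal model with $k=2$, for every $\tau\in(0,1)$, there are a doctor and a menu that is a line segment for which the welfare choice with equal costs makes a wrong replacement with probability strictly above $1-\tau$.*

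The excess in our example is small. It shows that Theorem 2 depends on how the threshold is selected, and not only on the threshold passing the test.

Welfare can instead enter the objective. The tilted rule selects a maximizer $\widehat a$ of $q(a)e^{-w\cdot a}$ over $\mathcal M$ and replaces the doctor if $q(\widehat a)\ge\tau$.

**Proposition 2** (The tilted rule). *Let $\mathcal M$ be convex, and fix $w\in\mathbb R^k_+$.*

*(i) The upper bounds for convex menus in Theorems 2 and 3 hold for the tilted rule.*

*(ii) In the normal model, fix $\mathcal M$ and $\theta$, and suppose that some point of $\mathcal M$ is strictly below $\theta$ in every coordinate. As $\max_i\sigma_i\to0$, the tilted rule makes a correct replacement with probability tending to one, and*

$$w\cdot\widehat a\to_p\min\{w\cdot a:a\in\mathcal M,\ a\le\theta\}.$$

In the limit, the tilted rule attains the best welfare bound among all dominating points. For $k=2$, these include the point whose worst-case false positive rate matches the doctor's, so the persistent loss from the choice of threshold disappears.

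## 5 Conclusion

On a convex menu, the threshold with the highest posterior probability of dominance can be tested on the history that selected it. The cutoff then bounds the probability of a wrong replacement for any number of error rates. On other menus, each rate can add a separate chance of error, which the planner can remove by randomizing over thresholds or by checking (3.1).

Our proofs use the independence of the estimates, so they cover disjoint patient groups but not overlapping ones. We have also not determined the worst error of the welfare choice on convex menus. For two rates in the normal model, our arguments place it above $1-\tau$ and at most $1-\tau^2$.

## A Proofs

### A.1 Proofs for Section 3

The proof of Theorem 1 borrows two ideas. We find a fixed point by maximizing a potential, as in potential games (Monderer and Shapley, 1996). We then use the maximizers to bound a volume from below, as in the Alexandrov–Bakelman–Pucci method (Cabré, 2008). No result from either source is needed.

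**Proof of Theorem 1.** Extend each $h_i(\cdot,x)$ continuously to $\mathbb R$, with slope one outside $I_i$. The extension is still nonincreasing in $x$. Its inverse $b_i(\cdot,x)$ is continuous and strictly increasing, and $b_i(s,x)$ is nondecreasing in $x$. For $\lambda\in\mathbb R^k$, define

$$\kappa(\lambda)=\min_{a\in\mathcal M}\lambda\cdot a,\qquad D(\lambda,x)=\kappa(\lambda)-\sum_i\int_0^{\lambda_i}b_i(s,x_i)\,ds.$$

The function $D$ is continuous in $\lambda$. Let $H_i=h_i(\theta_i,X_i)$ and

$$\Lambda=\Big\{\lambda\in\mathbb R^k:\prod_iG_i(\lambda_i)\ge\tau\Big\}.$$

*Step 1: a finite set of multipliers.* Let $\Gamma\subset\Lambda$ be finite and nonempty, with a fixed ordering. Let $\lambda^\Gamma(x)$ be the first maximizer of $D(\cdot,x)$ on $\Gamma$. We show that

$$\mathbb P\{\lambda^\Gamma(X)\le H\}\ge\tau.\tag{A.1}$$

We may take $X_i=\xi_i(U_i)$, where $U$ is uniform on $(0,1)^k$ and $\xi_i$ is the quantile function of $X_i$. The map $u\mapsto h_i(\theta_i,\xi_i(u))$ is nonincreasing. It is at least $s$ on a set of length $G_i(s)$, so

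$$u<G_i(s)\quad\Longrightarrow\quad h_i(\theta_i,\xi_i(u))\ge s.\tag{A.2}$$

Fix $\lambda^0\in\Gamma$. For $v\in(0,1)^k$ and $\lambda\in\Gamma$, define the potential

$$\Psi(\lambda,v)=\kappa(\lambda)-\sum_i\int_{\lambda^0_i}^{\lambda_i}b_i\big(s,\xi_i(v_iG_i(s))\big)\,ds.$$

On the range of integration, $G_i(s)\in[\tau,1]$, so the integrand is defined and bounded for each $v$. It is jointly measurable in $(s,v)$. Let $A_\lambda$ be the set of $v$ for which $\lambda$ is the first maximizer of $\Psi(\cdot,v)$ on $\Gamma$. These sets form a measurable partition of the cube. Put

$$B_\lambda=\{(v_iG_i(\lambda_i))_i:v\in A_\lambda\}.$$

The volume of $B_\lambda$ is $\prod_iG_i(\lambda_i)$ times that of $A_\lambda$. The volumes of the sets $B_\lambda$ therefore add up to at least $\tau$.

Take $v\in A_\lambda$, and let $u_i=v_iG_i(\lambda_i)$ and $x_i=\xi_i(u_i)$. Since $G_i$ is nonincreasing, the difference

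$$b_i(s,x_i)-b_i\big(s,\xi_i(v_iG_i(s))\big)$$

is nonnegative for $s>\lambda_i$ and nonpositive for $s<\lambda_i$. For every $\mu\in\Gamma$, its integral from $\lambda_i$ to $\mu_i$ is thus nonnegative, whichever endpoint is larger. Summing over $i$ gives

$$D(\mu,x)-D(\lambda,x)\le\Psi(\mu,v)-\Psi(\lambda,v).$$

The right side is nonpositive, and it is negative if $\mu$ precedes $\lambda$. Hence $\lambda^\Gamma(x)=\lambda$.

We have shown that $U\in B_\lambda$ implies $\lambda^\Gamma(X)=\lambda$, so the sets $B_\lambda$ are disjoint. On $B_\lambda$ we also have $U_i<G_i(\lambda_i)$ for every $i$, so $\lambda\le H$ by (A.2). This proves (A.1).

*Step 2: passing to the limit.* Let $\Gamma_1\subseteq\Gamma_2\subseteq\cdots$ be finite subsets of $\Lambda$ whose union is dense in $\Lambda$. Consider a sample in which (3.1), (3.2) and (3.3) hold. We have $\kappa(\lambda)\le\lambda\cdot\widehat a$ for every $\lambda$, with equality at $\widehat\lambda$ by (3.1). Therefore

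$$D(\widehat\lambda,X)-D(\lambda,X)\ge\sum_j\int_{\lambda_j}^{\widehat\lambda_j}\{\widehat a_j-b_j(s,X_j)\}\,ds.$$

Every term on the right is nonnegative, because $b_j(\cdot,X_j)$ is increasing and equals $\widehat a_j$ at $\widehat\lambda_j$. By (3.3), $\widehat a_i>\theta_i$ for some $i$, and so $\widehat\lambda_i>H_i$. It follows that every $\lambda\le H$ satisfies

$$D(\widehat\lambda,X)-D(\lambda,X)\ge\int_{H_i}^{\widehat\lambda_i}\{\widehat a_i-b_i(s,X_i)\}\,ds=:g>0.$$

By (3.2), $\widehat\lambda\in\Lambda$. For all large $r$, the set $\Gamma_r$ therefore contains a point at which $D(\cdot,X)$ exceeds $D(\widehat\lambda,X)-g$. Hence $\lambda^{\Gamma_r}(X)\not\le H$ for all large $r$. By Fatou's lemma and (A.1), the probability of such samples is at most

$$\liminf_{r\to\infty}\mathbb P\{\lambda^{\Gamma_r}(X)\not\le H\}\le1-\tau.\qquad\square$$

**Proof of Theorem 2.** The marginal losses of $-\log q$ are $h_i(a,x)=\sigma_i^{-1}\psi\{(x-a)/\sigma_i\}$. They are positive and satisfy Assumption 1. With $y=(x-a)/\sigma_i$,

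$$G_i(h_i(a,x))=\mathbb P\{\psi(Z_i)\ge\psi(y)\}=\Phi(y)=S_i(a,x).$$

Thus (3.2) is the condition $q(\widehat a)\ge\tau$. On a convex menu (3.1) holds in every sample, and Theorem 1 gives $\mathrm{err}\le1-\tau$.

On any menu, if $q(a)\ge\tau$ and $a_i>\theta_i$, then $\Phi(Z_i)>S_i(a_i,X_i)\ge\tau$. The variables $\Phi(Z_i)$ are independent and uniform, so $\mathrm{err}\le1-\tau^k$. This argument applies to any choice among the points that pass the test.

For sharpness, let $a^{(j)}$ have $j$th coordinate $\theta_j+\sigma_j/r$ and $i$th coordinate $\theta_i-r\sigma_i$ for $i\ne j$. None of these points dominates the doctor, and $q(a^{(j)})\to\Phi(Z_j)$ as $r\to\infty$. The error therefore tends to $1-\tau$ on the convex menu $\{a^{(1)}\}$, and to $1-\tau^k$ on the menu $\{a^{(1)},\dots,a^{(k)}\}$. $\square$

For Theorem 3, put

$$L=\log(kn),\qquad\eta=L^{3/2}/\sqrt n,\qquad\zeta=e^{-2L},\qquad R=\sqrt{2L/\delta}.$$

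The constants $C$, and those implicit in $O(\cdot)$, depend only on $\nu$, $\delta$ and $\tau$ and may change from line to line. We may assume that $\eta$ is below a small constant of this kind, since otherwise the bound is trivial. In particular, $n$ and $R$ are large.

Fix $i$, and write $\sigma^2=\theta_i(1-\theta_i)/n_i$ and $z(x)=(x/n_i-\theta_i)/\sigma$. We call a count $x$ typical if $|z(x)|\le R$. The quantities $R\sigma$, $R^3\sigma$ and $k\zeta$ are all $O(\eta)$. We also have $2n_i\sigma^2R^2\ge2L$ and $\Phi(-2R)\le\zeta$. By Hoeffding's inequality, $X_i$ is typical with probability at least $1-2\zeta$.

**Lemma 1** (Normal approximation to the Beta distribution). *Let $x$ be typical, and let $V\sim\mathrm{Beta}(x+\nu_1,n_i-x+\nu_2)$ with $\nu_1,\nu_2\in[0,\nu+1]$. Then $Y=(x/n_i-V)/\sigma$ satisfies $\mathbb P(|Y|>2R)\le2\zeta$. Its density is $\varphi(y)e^{O(\eta)}$, uniformly on $|y|\le2R$.*

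**Proof.** A Beta variable whose shape parameters add up to $s$ differs from its mean by more than $u$ with probability at most $2e^{-2su^2}$ (Marchal and Arbel, 2017; Wang, 2026, equation (A.17)). Here $s\ge n_i$, and $|\mathbb EV-x/n_i|\le(\nu+1)/n_i\le R\sigma$. Taking $u=R\sigma$ gives the tail bound.

Up to a constant, the log density of $V$ at $b=x/n_i-\sigma y$ is

$$-n_i\,\mathrm{kl}(x/n_i,b)+(\nu_1-1)\log b+(\nu_2-1)\log(1-b),$$

where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli distributions. On $|y|\le2R$, the last two terms vary by $O(R\sigma)$. Taylor's theorem in the first argument of $\mathrm{kl}$ gives, for some $\bar b$ within $3R\sigma$ of $\theta_i$,

$$n_i\,\mathrm{kl}(x/n_i,b)=\frac{y^2}{2}\,\frac{\theta_i(1-\theta_i)}{\bar b(1-\bar b)}=\frac{y^2}{2}+O(R^3\sigma).$$

The density of $Y$ on $[-2R,2R]$ is therefore a constant times $\varphi(y)e^{O(\eta)}$. Both $Y$ and a standard normal variable lie in this interval with probability $1-O(\zeta)$, so the constant is $e^{O(\eta)}$. $\square$

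**Proof of Theorem 3.** Let $X^\circ_i$ be the typical count closest to $X_i$. These variables are independent, and $\mathbb P(X^\circ\ne X)\le2k\zeta$. We apply Theorem 1 to $X^\circ$ and $\mathcal M'$, with $I_i=[0,\theta_i+\delta/2]$.

*Step 1: the marginal losses.* Let $f_x$ be the posterior density of the $i$th rate at a typical count $x$, and let $h_i(a,x)=f_x(a)/S_i(a,x)$. Both shape parameters exceed one, so $f_x$ is strictly log-concave and $h_i(0,x)=0$. For $0<a<1$,

$$\frac1{h_i(a,x)}=\int_0^{1-a}\frac{f_x(a+t)}{f_x(a)}\,dt.$$

The integrand is strictly decreasing in $a$ and increasing in $x$. Hence Assumption 1 holds.

*Step 2: consequences of Lemma 1.* Let $x$ be typical, and put $y=(x/n_i-a)/\sigma$, $y^*=\min\{y,2R\}$ and $y_0=\Phi^{-1}(\tau/2)$. Lemma 1 gives $S_i(a,x)=\Phi(y)+O(\eta)$ for every $a$. It also gives

$$\sigma h_i(a,x)=\psi(y)e^{O(\eta)}\qquad\text{for }y_0\le y\le2R,\tag{A.3}$$

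$$\Phi(-y^*)\le e^{C\eta}\{1-S_i(a,x)\}+\zeta\qquad\text{for }y\ge y_0.\tag{A.4}$$

Since $\mathbb P(X_i\ge x)$ is the probability that a $\mathrm{Beta}(x,n_i-x+1)$ variable is at most $\theta_i$, Lemma 1 further gives

$$\mathbb P(X_i\ge x)\le e^{C\eta}\Phi\{-z(x)\}+2\zeta.\tag{A.5}$$

*Step 3: comparing $G_i$ with $S_i$.* Suppose that $S_i(a,x)\ge\tau$. Then $\Phi(y^*)\ge3\tau/4$. In particular $y>y_0$, and so $a\le\theta_i+2R\sigma\le\theta_i+\delta/2$.

Let $x'$ be a typical count with $h_i(\theta_i,x')<h_i(a,x)$, and put $z^*=\max\{z(x'),y_0\}$. Since $h_i$ is increasing in its first argument, (A.3) gives

$$e^{-C\eta}\psi(z^*)\le\sigma h_i(\theta_i,x')<\sigma h_i(a,x)\le e^{C\eta}\psi(y^*).$$

For $t\ge y_0$, $\log\Phi(-t)$ is an increasing Lipschitz function of $\log\psi(t)$. Indeed, the ratio of their derivatives is $\psi(-t)/\{t+\psi(t)\}$, which is positive and continuous and tends to one as $t\to\infty$. Therefore

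$$\Phi(-z^*)\le e^{C\eta}\Phi(-y^*).$$

For small $\eta$, the right side is below $1-\tau/2=\Phi(-y_0)$, so $z^*=z(x')$.

Apply (A.5) to the smallest such $x'$, add the probability that $X_i^\circ\ne X_i$, and use (A.4). This gives

$$1-G_i(h_i(a,x))\le e^{C\eta}\{1-S_i(a,x)\}+C\zeta.\tag{A.6}$$

If there is no such $x'$, the left side of (A.6) is zero.

*Step 4: the product.* Suppose that $X=X^\circ$ and that the doctor is replaced. Every $S_i=S_i(\widehat a_i,X_i)$ is at least $\tau$, so $\widehat a\in\mathcal M'$ by Step 3. In particular, this event cannot occur if $\mathcal M'$ is empty. The point $\widehat a$ maximizes $q$ over the convex menu $\mathcal M'$, so (3.1) holds for $\mathcal M'$. Since $\sum_i(1-S_i)\le-\sum_i\log S_i\le\log(1/\tau)$, (A.6) gives

$$\prod_iG_i(\widehat\lambda_i)\ge\prod_iS_i-\sum_i\{S_i-G_i(\widehat\lambda_i)\}_+\ge\tau-C\eta.$$

Apply Theorem 1 with cutoff $\tau-C\eta$ to the point selected at $X^\circ$, changed to a fixed point of $\mathcal M'$ whenever it lies outside $\mathcal M'$. We obtain $\mathrm{err}\le1-\tau+C\eta+2k\zeta$, and $k\zeta=O(\eta)$. $\square$

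**Proof of Theorem 4.** After translating and rescaling the coordinates, we may take $\theta=0$ and $\sigma_i=1$. Let $\widetilde a$ be the point selected by the given rule. Let $E$ be the event that this rule replaces the doctor and $\widetilde a\le0$. Then $\mathbb P_0(E)\ge0.4$. Put $s=-\mathbb E_0(\widetilde a\mid E)\ge0$. Because the menu is compact and convex, it contains a point $a\le-s$. We show that the margins $s_i$ are large.

*Step 1: one rate at a time.* Let $t_i=\max\{4s_i,1/4\}$ and $E_i=E\cap\{\widetilde a_i>-t_i\}$. Markov's inequality, conditional on $E$, gives $\mathbb P_0(E_i)\ge0.3$. On $E_i$, the replacement is wrong for every doctor with $\theta'_i=-t_i$, so $E_i$ has probability at most $0.1$ for such a doctor. The total variation distance between $N(0,1)$ and $N(-t_i,1)$ is therefore at least $0.2$. It is also at most $t_i/\sqrt{2\pi}$. Hence $t_i>1/2$ and $t_i=4s_i$.

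*Step 2: all rates together.* We show that $K=\sum_ie^{-3t_i^2}$ is at most $100e^4$, using a sparse mixture as in Ingster and Suslina (2003). We may assume that $K\ge1$. Draw the coordinates of $\theta'$ independently, with $\theta'_i=-t_i$ with probability

$$\pi_i=\frac{e^{-2t_i^2}}{10\sqrt K}$$

and $\theta'_i=0$ otherwise. Let $\overline{\mathbb P}$ be the resulting distribution of $X$. Then

$$1+\chi^2(\overline{\mathbb P},\mathbb P_0)=\prod_i\{1+\pi_i^2(e^{t_i^2}-1)\}\le e^{0.01},$$

so the total variation distance between $\overline{\mathbb P}$ and $\mathbb P_0$ is at most $0.06$.

Given $X$ and any randomization used by the rule, the coordinates of $\theta'$ are independent. The conditional probability that $\theta'_i=-t_i$ is at least $\pi_i\min\{1,e^{-t_iX_i-t_i^2/2}\}$. If $X_i\le2$, the inequality $2t_i\le2+t_i^2/2$ shows that this is at least $\beta e^{-3t_i^2}/K$, where $\beta=\sqrt K/(10e^2)$. Let

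$$T=\frac1K\sum_ie^{-3t_i^2}\,\mathbb I(E_i\cap\{X_i\le2\})\in[0,1].$$

The conditional probability of a wrong replacement is then at least $1-e^{-\beta T}$, which is at least $(1-e^{-\beta})T$ by concavity. Moreover, $\mathbb E_0T\ge0.3-\Phi(-2)\ge0.27$, so the mean of $T$ under $\overline{\mathbb P}$ is at least $0.21$. Averaging the assumed error bound over $\theta'$ gives $0.21(1-e^{-\beta})\le0.1$. Hence $\beta<1$ and $K\le100e^4$.

*Step 3: the posterior rule.* With variances $1/N$,

$$\mathbb E_0\{1-q(a)\}\le\sum_i\mathbb E\,\Phi(-Z_i-\sqrt Ns_i)=\sum_i\Phi\big(-s_i\sqrt{N/2}\big)\le\sum_ie^{-Nt_i^2/64}.$$

If $N\ge192$, the last sum is at most $Ke^{-(N/64-3)/4}$, because $t_i^2>1/4$. The posterior rule retains the doctor only if $1-q(a)>1-\tau$. Markov's inequality gives the claim with $C_0=100e^{19/4}$. For $N<192$, the stated bound exceeds one. $\square$

### A.2 Proofs for Section 4

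**Proof of Theorem 5.** *Part (i).* Let $I_i=[0,1]$. Put $h_i(a,x)=n_ip_i(a,x)$ for $x\ge1$ and $h_i(a,0)=n_i(1+a)$. These functions satisfy Assumption 1. Since $p_i(a,0)=1$, the doctor is retained if any count is zero. When the doctor is replaced, the $h_i$ are therefore the derivatives of the objective in (4.1), and (3.1) holds.

The $p$-values are valid: $\mathbb P\{p_i(\theta_i,X_i)<u\}\le u$ for $u\in[0,1]$. Since $h_i\ge n_ip_i$, it follows that $G_i(n_iu)\ge1-u$. Taking $u=p_i(\widehat a_i,X_i)$ shows that replacement implies (3.2). Theorem 1 completes the proof.

*Part (ii).* Write $e_i=\exp\{-n_i(\theta_i-a_i)^2\}$. The probability that some count is zero is at most $\sum_ie^{-n_i\theta_i}\le\sum_ie_i$.

For $x\ge1$, the function $p_i(\cdot,x)$ vanishes at zero and has derivative between $0$ and $n_i$. Hence $p_i(b,x)^2\le2n_i\int_0^bp_i(u,x)\,du$. If no count is zero, the Cauchy–Schwarz inequality and the optimality of $\widehat a$ give

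$$\Big\{\sum_ip_i(\widehat a_i,X_i)\Big\}^2\le2k\sum_in_i\int_0^{a_i}p_i(u,X_i)\,du\le2k\sum_in_ip_i(a_i,X_i).$$

If the doctor is retained, the left side exceeds $(1-\tau)^2$. The mean of $p_i(a_i,X_i)$ is the probability that an independent $\mathrm{Bin}(n_i,a_i)$ variable is at least $X_i$. Hoeffding's inequality for the $2n_i$ underlying trials bounds it by $e_i$. Markov's inequality and the bound for zero counts give the claim. $\square$

**Proof of Corollary 1.** Conditional on the validation sample, the menu is fixed and convex. By Theorem 5(i), the probability of a replacement with $\widehat a\not\le\theta$ is at most $1-\tau$. On the event that the confidence bounds hold, the error rates of the lottery under every plausible distribution are at most $\widehat a$. A union bound completes the proof. $\square$

**Proof of Proposition 1.** Let $\theta=0$ and $\sigma_1=\sigma_2=1$. For a large $r>1$, let the menu consist of the points $(-s,\,r(s-1))$ with $s\in[-1,2]$. Such a point dominates the doctor exactly when $0\le s\le1$. Its posterior probability is

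$$q(s)=\Phi(X_1+s)\,\Phi\{X_2+r(1-s)\}.$$

This function is log-concave, so the values of $s$ that pass the test form an interval. The sum of the two rates increases in $s$, so the welfare choice selects the left endpoint of this interval.

If $q(0)>\tau$, the endpoint is negative and the replacement is wrong. This happens whenever $X_2>-r/2$ and $\Phi(X_1)>\tau/\Phi(r/2)$, an event of probability $1-\tau-\Phi(-r/2)$.

If $q(1)<\tau\le q(1+1/r)$, the endpoint exceeds one. The replacement is again wrong, and this event is disjoint from the first. To bound its probability, let $z=\Phi^{-1}(\tau)$ and $d_r=\Phi\{z+1/(2r)\}-\tau$, which is of exact order $1/r$. The event occurs whenever

$$z-\frac1{2r}<X_1+1<z\qquad\text{and}\qquad\Phi(X_2-1)\ge1-d_r,$$

because $(\tau+d_r)(1-d_r)\ge\tau$. The first condition has probability of exact order $1/r$. The second holds if $X_2\ge1+\sqrt{2\log(1/d_r)}$, which has probability at least $r^{-2}$ for large $r$.

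The probability of a wrong replacement is therefore at least $1-\tau-\Phi(-r/2)+c\,r^{-3}$ for some $c>0$. This exceeds $1-\tau$ for large $r$. $\square$

**Proof of Proposition 2.** *Part (i).* The tilt adds the constant $w_i\ge0$ to $h_i$. This preserves Assumption 1 and leaves $G_i(h_i(a,x))$ unchanged. Condition (3.1), with the new marginal losses, is the first-order condition for the tilted rule. The proofs of the two upper bounds therefore apply as written.

*Part (ii).* Choose $a^*\in\mathcal M$ with $\Delta=\min_i(\theta_i-a^*_i)>0$. We work on the event $\max_i|X_i-\theta_i|\le\Delta/4$, whose probability tends to one. Put $y_i=(X_i-\widehat a_i)/\sigma_i$ and $\mu_i=\psi(y_i)/\sigma_i$. By (3.1),

$$\sum_i\mu_i(\widehat a_i-a^*_i)\le w\cdot(a^*-\widehat a),$$

and the right side is bounded because the menu is compact.

If $\widehat a_i\le\theta_i-\Delta/2$, then $y_i\ge\Delta/(4\sigma_i)$, so $\mu_i$ is bounded by a quantity that tends to zero. For the remaining coordinates, $\widehat a_i-a^*_i\ge\Delta/2$, so the last display bounds $\mu_i$ by a constant. Thus $\psi(y_i)=O(\sigma_i)$ for every $i$, and $y_i\to\infty$ in probability. It follows that $q(\widehat a)\to_p1$. It also follows that $\widehat a_i-\theta_i=\sigma_i(Z_i-y_i)$ is negative for every $i$ with probability tending to one. The replacement is then correct, and $w\cdot\widehat a$ is at least the stated minimum.

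Conversely, let $a\in\mathcal M$ be strictly below $\theta$ in every coordinate. Then $q(a)\to_p1$, and the optimality of $\widehat a$ gives

$$w\cdot\widehat a\le w\cdot a-\log q(a)=w\cdot a+o_p(1).$$

Mixing $a^*$ with a point that attains the minimum, and using Definition 1, gives such points $a$ with $w\cdot a$ arbitrarily close to the minimum. $\square$
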